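\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\wtb{\widetilde{b}}
\def\wtT{\widetilde{T}}
\def\one{\mathbf{1}}

\begin{document}

\title{Sharp comparison of the infinity and spectral norms of the inverse for positive definite diagonally dominant and near Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-point iterations for semilinear boundary value problems are often certified with $\|A^{-1}\|_\infty$, although for symmetric $A$ their worst asymptotic rate is governed by $\|A^{-1}\|_2$. We determine how large the quotient of these two norms can be. Over all nonsingular, real symmetric, weakly diagonally dominant $n\times n$ matrices with positive diagonal, its maximum is exactly $\sum_{k=1}^n(\sqrt k-\sqrt{k-1})^2$, which is within $0.007$ of $1+\frac14\ln n$. The maximizer is an explicit tridiagonal matrix, unique up to scaling and signed permutations. We also find the best constant for each individual right-hand side. For tridiagonal matrices of this class whose off-diagonal moduli differ by a factor of at most $K$, the supremum over all orders is $\frac18\ln K+O(1)$. For near Toeplitz matrices of this class, of order $n\ge4$, the supremum is $4/3$. If their Toeplitz part is only weakly dominant, the maximum for each $n$ is explicit, is less than $5/4$, and tends to $\pi^2/8$.
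\end{abstract}

\section{Introduction}

Central differences with step $h$ turn the equation $-u''=f(u)$, together with its boundary conditions, into a system $A\mathbf u=h^2f(\mathbf u)$. A simple way to solve it is the iteration
\begin{equation}\label{eq:iter}
\mathbf u^{k+1}=h^2A^{-1}f(\mathbf u^k).
\end{equation}
The model case of $A$ is the near Toeplitz matrix
\[
\wtT_n=\begin{bmatrix}\wtb&-1\\-1&b&-1\\&\ddots&\ddots&\ddots\\&&-1&b&-1\\&&&-1&\wtb\end{bmatrix},\qquad n\ge4 .
\]
Kurmanbek, Erlangga and Amanbek bounded $\|\wtT_n^{-1}\|_\infty$ for $|b|>2$ in \cite{KEA1} and for $|b|=2$ in \cite{KEA2}. If $f$ has Lipschitz constant $L_c$, their bounds give an expected rate for \eqref{eq:iter} through the number $h^2L_c\|A^{-1}\|_\infty$. In one experiment of \cite{KEA2} on Fisher's problem the expected rate is $1.0404$, yet the iteration converges, with observed rate $0.8436$. The other rows of the same table show nearly the same quotient, about $1.233$.

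A sharper estimate of $\|A^{-1}\|_\infty$ cannot remove this gap. Measuring the error in the Euclidean norm gives the rate $h^2L_c\|A^{-1}\|_2$, and for symmetric $A$ the choice $f(u)=L_cu$ attains it. The infinity norm therefore overstates the worst asymptotic rate by the factor
\[
q(A)=\frac{\|A^{-1}\|_\infty}{\|A^{-1}\|_2}\ge1 .
\]
We ask how large this factor can be for $\wtT_n$, and how much of the answer is due to diagonal dominance alone. Let $\mathcal D_n$ denote the set of nonsingular real symmetric $n\times n$ matrices with $a_{jj}\ge\sum_{k\ne j}|a_{jk}|$ for every $j$. The off-diagonal entries may have either sign.

Bounds for $\|A^{-1}\|_\infty$ in terms of the entries have a long history; see \cite{Varah,HLW} and the references in \cite{KEA2}. The quotient $q$ has mostly been studied for differential operators, where it is the product of the first eigenvalue and the maximum of the torsion function. Van den Berg and Carroll \cite{BC} and Vogt \cite{Vogt} bounded it in terms of the space dimension, and Vogt's bound in one dimension is about $1.7305$. S\'anchez-Mendoza \cite[Proposition~9]{SM} obtained an unspecified dimensional bound for lattice Schr\"odinger matrices. The value $\pi^2/8$ appears as a limit for one-dimensional random potentials in \cite{CWZ,SM}.

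These results depend on the geometry of $\mathbb R^d$ or $\mathbb Z^d$. For the whole class $\mathcal D_n$, the best bound known to us is
\begin{equation}\label{eq:old}
q(A)\le1+\tfrac12\ln n .
\end{equation}
It comes from integrating $\|e^{-tA}\|_\infty\le\min\{1,\sqrt n\,e^{-t\lambda_{\min}(A)}\}$, a standard argument for reversible Markov chains (compare \cite[Chapter~4]{AF}). Our main result replaces \eqref{eq:old} by the exact value
\begin{equation}\label{eq:main}
\max_{A\in\mathcal D_n}q(A)=C_n:=\sum_{k=1}^n\bigl(\sqrt k-\sqrt{k-1}\bigr)^2\le1+\tfrac14\ln n .
\end{equation}
Although $\mathcal D_n$ contains dense matrices, every maximizer is a reordered tridiagonal matrix.

Section~\ref{sec:prelim} contains the two lemmas behind \eqref{eq:main}. Section~\ref{sec:general} proves \eqref{eq:main}, together with versions for a prescribed right-hand side and for exit times of Markov chains. In Section~\ref{sec:tri} we show that for irreducible tridiagonal matrices in $\mathcal D_n$ the order $n$ can be replaced by the spread of the off-diagonal entries. Sections~\ref{sec:b2} and~\ref{sec:bbig} treat definite matrices $\wtT_n$ with $|b|=2$ and $|b|>2$. Section~\ref{sec:num} returns to the experiment above.

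\section{Preliminary results}\label{sec:prelim}

The quotient $q$ is unchanged when $A$ is replaced by $cP^TAP$, where $c\neq0$ and $P$ is a signed permutation matrix. The choice $c=-1$, $P=\operatorname{diag}((-1)^j)$ sends the parameters $(b,\wtb)$ of $\wtT_n$ to $(-b,-\wtb)$. Results for $b\ge2$ thus carry over to $b\le-2$, and we state only the former.

We write $\one=(1,\dots,1)^T$ and use two standard facts about a symmetric matrix with nonpositive off-diagonal entries. A positive eigenvector belongs to the smallest eigenvalue. If the matrix is positive definite, its inverse is nonnegative, so that the infinity norm of the inverse is its largest row sum.

For $A\in\mathcal D_n$ put $\sigma_{jk}=-\operatorname{sgn}a_{jk}$ and $d_j=a_{jj}-\sum_{k\ne j}|a_{jk}|\ge0$. Then
\begin{equation}\label{eq:form}
x^TAy=\sum_{j<k}|a_{jk}|(x_j-\sigma_{jk}x_k)(y_j-\sigma_{jk}y_k)+\sum_jd_jx_jy_j .
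\end{equation}
In particular $A$ is positive definite, and its smallest eigenvalue is $\lambda=1/\|A^{-1}\|_2$.

Fix an index $i$ and let $g=A^{-1}e_i$. Let $g_1^*\ge\dots\ge g_n^*$ be the numbers $|g_j|$ in decreasing order, and set
\[
g_{n+1}^*=0,\qquad r_k=g_k^*-g_{k+1}^*\quad(1\le k\le n).
\]
We shall test $A$ on functions of $g$. This is the idea of Hersch's harmonic transplantation \cite{Hersch}, and the first lemma is a form of the Stroock--Varopoulos inequality \cite{Varo}.

\begin{lemma}\label{lem:SV}
Let $F:\mathbb R\to\mathbb R$ be odd, continuous and piecewise linear, and let $H(t)=\int_0^tF'(s)^2\,ds$. With $F$ applied entrywise,
\begin{equation}\label{eq:SV}
F(g)^TAF(g)\le H(g_i).
\end{equation}
If equality holds, then $F$ is affine between $g_j$ and $\sigma_{jk}g_k$ whenever $j\neq k$ and $a_{jk}\ne0$, and between $0$ and $g_j$ whenever $d_j>0$. Moreover, $g_i=g_1^*$.
\end{lemma}

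\begin{proof}
By the Cauchy--Schwarz inequality,
\[
(F(s)-F(t))^2\le(s-t)(H(s)-H(t)),
\]
with equality only if $F$ is affine between $s$ and $t$. Both $F$ and $H$ are odd, so this applies to each term of \eqref{eq:form}. We obtain $F(g)^TAF(g)\le H(g)^TAg=H(g_i)$, and also the statement on equality.

Finally, $g_i>0$. For $F(t)=\operatorname{sgn}(t)\max\{|t|-g_i,0\}$ we have $H(g_i)=0$. Hence $F(g)=0$, that is, $|g_j|\le g_i$ for all $j$.
\end{proof}

\begin{lemma}[Gaps in a Row]\label{lem:gap}
For all real $X_1,\dots,X_n$, with $X_0=0$,
\[
\lambda\sum_{k=1}^nr_kX_k^2\le\sum_{k=1}^n(X_k-X_{k-1})^2 .
\]
\end{lemma}

\begin{proof}
Let $F$ be the odd continuous function that has slope $X_k$ on $(g_{k+1}^*,g_k^*)$ for each $k$ and is constant on $[g_1^*,\infty)$. Put
\[
x_k=X_k-X_{k-1},\qquad y_k=F(g_k^*),\qquad M=\sum_{k=1}^nr_kX_k^2 .
\]
Then $M=H(g_1^*)=H(g_i)$ and $\|y\|_2=\|F(g)\|_2$, so \eqref{eq:SV} gives $\lambda\|y\|_2^2\le M$. On the other hand, $y_k-y_{k+1}=r_kX_k$ and $y_{n+1}=0$. Summation by parts yields $M=\sum_kX_k(y_k-y_{k+1})=x^Ty$. Therefore
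\begin{equation}\label{eq:chain}
M^2=(x^Ty)^2\le\|x\|_2^2\,\|y\|_2^2\le\|x\|_2^2\,M/\lambda ,
\end{equation}
which proves the lemma.
\end{proof}

\section{The general diagonally dominant case}\label{sec:general}

\subsection{Bounds for solutions}

For $z\in\mathbb R^n$ let $S_k$ be the sum of the $k$ largest of the numbers $|z_j|$, with $S_0=0$, and define
\[
\Phi(z)=\sum_{k=1}^n\bigl(\sqrt{S_k}-\sqrt{S_{k-1}}\bigr)^2 .
\]

\begin{theorem}[Prescribed Right-Hand Side]\label{thm:rhs}
For every $z\in\mathbb R^n$,
\[
\max_{A\in\mathcal D_n}\frac{\|A^{-1}z\|_\infty}{\|A^{-1}\|_2}=\Phi(z).
\]
\end{theorem}

\begin{proof}
The rearrangement inequality and summation by parts give
\[
|(A^{-1}z)_i|\le\sum_j|g_j||z_j|\le\sum_kg_k^*(S_k-S_{k-1})=\sum_kr_kS_k .
\]
By Lemma~\ref{lem:gap} with $X_k=\sqrt{S_k}$, the last sum is at most $\Phi(z)/\lambda$.

We now construct a matrix that attains this bound. After a signed permutation we may assume $z_1\ge\dots\ge z_n\ge0$. Suppose first that $z_n>0$. The numbers
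\[
x_k=X_k-X_{k-1}=\frac{z_k}{X_k+X_{k-1}},\qquad 1\le k\le n,
\]
are positive and strictly decreasing. With the conventions $x_{n+1}=0$ and $e_{n+1}=0$, define
\begin{equation}\label{eq:J}
J=\sum_{k=1}^nc_k(e_k-e_{k+1})(e_k-e_{k+1})^T,\qquad c_k=\frac{X_k}{x_k-x_{k+1}} .
\end{equation}
This matrix is tridiagonal and lies in $\mathcal D_n$. The inverse of the matrix with rows $(e_k-e_{k+1})^T$ is the upper triangular matrix of ones, so
\[
(J^{-1})_{jk}=\sum_{l\ge\max\{j,k\}}\frac1{c_l}.
\]
Since $Jx=\sum_kX_k(e_k-e_{k+1})=x$ and $x$ is positive, $\|J^{-1}\|_2=1$. Furthermore,
\[
(J^{-1}z)_1=\sum_l\frac{S_l}{c_l}=\sum_lX_l(x_l-x_{l+1})=\sum_lx_l^2=\Phi(z).
\]
If $z$ has exactly $m$ nonzero entries, with $0<m<n$, we build $J$ from these entries and use $J\oplus I_{n-m}$. The case $z=0$ is trivial.
\end{proof}

\subsection{Bounds for norms of the inverse}

Let $J_n$ be the matrix \eqref{eq:J} for $z=\one$. Its off-diagonal entries are $-c_1,\dots,-c_{n-1}$ and its diagonal is $c_1,\ c_1+c_2,\dots,\ c_{n-1}+c_n$, where
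\begin{equation}\label{eq:ck}
c_k=\frac1{2-\sqrt{1-1/k}-\sqrt{1+1/k}}\quad(k<n),\qquad c_n=n+\sqrt{n(n-1)} .
\end{equation}
All its rows except the last are only weakly dominant.

\begin{theorem}[Sharp Constant]\label{thm:main}
Every $A\in\mathcal D_n$ satisfies $\|A^{-1}\|_\infty\le C_n\|A^{-1}\|_2$. Equality holds if and only if $A=cP^TJ_nP$ with $c>0$ and $P$ a signed permutation matrix. Moreover,
\begin{equation}\label{eq:Cn}
0.993+\tfrac14\ln n<C_n\le1+\tfrac14\ln n .
\end{equation}
\end{theorem}

\begin{proof}
We have $\Phi(z)=C_n$ for every $z\in\{-1,1\}^n$. So Theorem~\ref{thm:rhs} and its proof give the inequality and show that $q(J_n)=C_n$.

Suppose that $q(A)=C_n$. Scale $A$ so that $\lambda=1$, and choose $i$ with $\sum_j|g_j|=C_n$. In the proof of Lemma~\ref{lem:gap} take $X_k=\sqrt k$. Then $M=\sum_kkr_k=C_n=\|x\|_2^2$, so equality holds throughout \eqref{eq:chain} and in \eqref{eq:SV}. From $\|y\|_2^2=x^Ty=\|x\|_2^2$ we get $y=x$, and hence
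\[
r_k=\frac{x_k-x_{k+1}}{X_k}=\frac1{c_k}>0 .
\]
After a signed permutation we may thus assume $i=1$ and $g_1>\dots>g_n>0$.

The slope of $F$ changes at each of $g_2,\dots,g_n$, and we apply the equality statement of Lemma~\ref{lem:SV}. Let $j<k$.
\begin{itemize}
\item The point $g_k$ lies inside $(-g_k,g_j)$, so $a_{jk}$ is not positive.
\item If $k>j+1$, the point $g_{j+1}$ lies inside $(g_k,g_j)$, so $a_{jk}$ is not negative either.
\item The point $g_n$ lies inside $(0,g_j)$, so $d_j=0$.
\end{itemize}
Thus $A$ has the form \eqref{eq:J} with some coefficients $c_k'$. Adding the first $k$ equations of $Ag=e_1$ gives $c_k'r_k=1$. Hence $A=J_n$.

For \eqref{eq:Cn}, observe that for $k\ge2$
\begin{equation}\label{eq:tanh}
\bigl(\sqrt k-\sqrt{k-1}\bigr)^2=\frac{\sqrt k-\sqrt{k-1}}{\sqrt k+\sqrt{k-1}}=\tanh t_k,\qquad t_k=\frac14\ln\frac k{k-1}\le\frac1{4(k-1)} .
\end{equation}
It remains to use $t-t^3/3\le\tanh t\le t$ and $\sum_{k\ge2}t_k^3/3\le\zeta(3)/192<0.007$.
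\end{proof}

The argument also allows a diagonal mass matrix.

\begin{corollary}[Weighted Row Sums]\label{cor:w}
Let $A\in\mathcal D_n$, let $W=\operatorname{diag}(w_1,\dots,w_n)$ with all $w_j>0$, and let $\lambda_W$ be the smallest eigenvalue of $W^{-1}A$. For every $i$,
\[
\sum_j|(A^{-1})_{ij}|\,w_j\le\frac1{\lambda_W}\Bigl(1+\frac14\ln\frac{w_1+\dots+w_n}{w_i}\Bigr).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:SV} we can renumber so that $i=1$ and $|g_k|=g_k^*$. In the proof of Lemma~\ref{lem:gap} take $X_k=\sqrt{w_1+\dots+w_k}$, so that $M$ is the sum to be estimated. Now \eqref{eq:SV} gives $\lambda_W\sum_kw_ky_k^2\le M$. Since $M=x^Ty$, the Cauchy--Schwarz inequality yields $\lambda_WM\le\sum_kx_k^2/w_k$. The first term of this sum is $1$. As in \eqref{eq:tanh}, the $k$-th term for $k\ge2$ equals $\tanh\bigl(\frac12\ln(X_k/X_{k-1})\bigr)\le\frac12\ln(X_k/X_{k-1})$, and these bounds telescope.
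\end{proof}

For example, consider a finite, irreducible, reversible Markov chain in continuous time with stationary law $\pi$. Let $Q_\Omega$ be the principal submatrix of its generator on a proper subset $\Omega$, let $\lambda_\Omega$ be the smallest eigenvalue of $-Q_\Omega$, and let $\tau_\Omega$ be the exit time. Taking $w_j=\pi_j$ and $A=-WQ_\Omega$, we get
\[
\mathbb E_i\tau_\Omega\le\frac1{\lambda_\Omega}\Bigl(1+\frac14\ln\frac{\pi(\Omega)}{\pi_i}\Bigr),\qquad i\in\Omega .
\]
The argument behind \eqref{eq:old} gives the coefficient $\frac12$ here. A birth-and-death chain with $Q_\Omega=-J_n$ shows that $\frac14$ cannot be lowered.

\section{The tridiagonal case}\label{sec:tri}

The off-diagonal entries of $J_n$ grow like $4k^2$ in modulus. We show that a tridiagonal matrix in $\mathcal D_n$ needs such a spread for $q$ to be large. For the standard scheme for $-(au')'+Vu$ with $a>0$ and $V\ge0$, one may take $K=\max a/\min a$ below. The resulting bound depends neither on the mesh nor on $V$.

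\begin{theorem}[Bounded Contrast]\label{thm:K}
Let $K\ge1$, and let $A\in\mathcal D_n$ be tridiagonal with $1\le|a_{j,j+1}|\le K$ for all $j<n$. Then
\[
q(A)\le\tfrac18\ln K+\tfrac52 .
\]
For every $K\geq1$ there is such a matrix, of some order $n$, with $q(A)\ge\frac18\ln K+\frac45$.
\end{theorem}

\begin{proof}
After a change of signs we may assume $a_{j,j+1}=-a_j<0$. Then $g=A^{-1}e_i$ is nonnegative, and we must estimate $\lambda\sum_jg_j$. Put
\[
p=\max\{1,\lfloor\lambda^{-1/2}\rfloor\},\qquad R=\lceil16p\sqrt K\rceil,\qquad m=\min\{n,4R-1\}.
\]
Note that $\lambda(p^2-1)\le1$, $\lambda^{-1/2}\le2p$ and $m\le67p\sqrt K$.

\medskip\noindent$\bullet$ Step 1: the shape of $g$.
The sum of all equations of $Ag=e_i$ is $\sum_ld_lg_l=1$. For $i\le j<n$, the sum of the equations with index greater than $j$ is
\[
a_j(g_j-g_{j+1})=\sum_{l>j}d_lg_l\in[0,1].
\]
The mirror statement holds to the left of $i$. So $g$ is nonincreasing away from $i$, and neighbouring entries differ by at most $1$. In particular $r_k\le1$ for $k<n$.

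Lemma~\ref{lem:gap} with $X_l=\min\{l,k\}$ gives $\lambda k^2g_k^*\le k$. Consequently, for all indices in range,
\begin{equation}\label{eq:weak}
g_{i\pm j}\le g_{j+1}^*\le\frac1{\lambda(j+1)},\qquad j\ge0 .
\end{equation}

\noindent$\bullet$ Step 2: entries far from $i$.
We use the weighted identity familiar from Agmon's method \cite{Agmon}. If $y_j=\eta_jg_j$, then expanding $y^TAy-\sum_j\eta_j^2g_j(Ag)_j$ shows that
\[
y^TAy=\eta_i^2g_i+\sum_{j<n}a_jg_jg_{j+1}(\eta_{j+1}-\eta_j)^2 .
\]
Choose $\eta_{i+j}=\max\{j-R+1,0\}$, so that $\eta_i=0$. By \eqref{eq:weak},
\[
\lambda\|y\|_2^2\le\frac K{\lambda^2}\sum_{j\ge R-1}\frac1{(j+1)(j+2)}=\frac K{\lambda^2R}.
\]
Since $\sum_{j\ge2R}\eta_{i+j}^{-2}\le1/R$, the Cauchy--Schwarz inequality gives
\[
\lambda\sum_{j\ge2R}g_{i+j}\le\frac{\sqrt{K/\lambda}}R\le\frac18 .
\]
The same estimate holds to the left of $i$.

\medskip\noindent$\bullet$ Step 3: entries near $i$.
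At most $m$ entries remain, and their sum is at most $\sum_{k\le m}g_k^*=\sum_kr_k\min\{k,m\}$. Let $\ell=\min\{p,m\}$, and take
\[
X_k=k/\sqrt\ell\quad(k\le\ell),\qquad X_k=\sqrt{\min\{k,m\}}\quad(k\ge\ell).
\]
By Lemma~\ref{lem:gap}, \eqref{eq:tanh} and Step 1,
\begin{align*}
\lambda\sum_kr_k\min\{k,m\}&=\lambda\sum_kr_kX_k^2+\lambda\sum_{k<\ell}r_k\Bigl(k-\frac{k^2}\ell\Bigr)\\
&\le1+\frac14\ln\frac m\ell+\frac{\lambda(\ell^2-1)}6\le\frac76+\frac14\ln(67\sqrt K).
\end{align*}
The upper bound follows, because $\frac76+\frac14+\frac14\ln67<\frac52$.

\medskip\noindent$\bullet$ Step 4: the lower bound.
For $0<t\le1$ the binomial series gives $t^2/4\le2-\sqrt{1-t}-\sqrt{1+t}\le2-\sqrt2$. By \eqref{eq:ck}, $1\le c_k\le4k^2$ for $k<n$. Hence $J_n$ is admissible for $n=\lfloor\sqrt K/2\rfloor+1$. By \eqref{eq:Cn},
\[
q(J_n)>0.993-\tfrac14\ln2+\tfrac18\ln K>\tfrac45+\tfrac18\ln K. \qedhere
\]
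\end{proof}

\section{The near Toeplitz case $b=2$}\label{sec:b2}

For $b=2$ the matrix $\wtT_n$ is positive definite exactly when $\wtb>1$. In this section and the next we write $\xi_j=j-\frac{n+1}2$.

\begin{theorem}[Worst Corner]\label{thm:b2}
Let $n\ge4$ and $b=2$. Then
\[
\max_{\wtb>1}q(\wtT_n)=\begin{cases}\dfrac{n^2}2\sin^2\dfrac\pi{2n}&\text{for even $n$, attained at $\wtb=3$},\\[3mm]\dfrac{n^2-1}2\sin^2\alpha_n&\text{for odd $n$},\end{cases}
\]
where $\alpha_n$ is the only root of $n\cot n\alpha+\tan\alpha=0$ in $\bigl(\frac\pi{2n},\frac\pi{2(n-1)}\bigr)$. This maximum is less than $5/4$ and tends to $\pi^2/8$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $0<\alpha<\frac\pi{2(n-1)}$. The vector $(\cos2\alpha\xi_j)_j$ is positive, and it satisfies the interior eigenvalue equations with eigenvalue $4\sin^2\alpha$. It satisfies the first and last equations if and only if $(\wtb-1)\cos((n-1)\alpha)=2\sin\alpha\sin n\alpha$, that is,
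\begin{equation}\label{eq:alpha}
\frac2{\wtb-1}=1+\cot\alpha\cot n\alpha .
\end{equation}
The right-hand side is positive and continuous, with limits $+\infty$ and $0$ at the two ends of the interval. So \eqref{eq:alpha} parametrizes all $\wtb>1$, and $\lambda=4\sin^2\alpha$.

By \cite[Theorem~3.1]{KEA2}, or by direct substitution,
\[
(\wtT_n^{-1}\one)_j=\frac{j(n+1-j)}2-\frac n2+\frac n{2(\wtb-1)} .
\]
Let $\chi=0$ for even $n$ and $\chi=1$ for odd $n$, and put $\theta=n\cot n\alpha$. Maximizing over $j$ and using \eqref{eq:alpha}, we obtain
\[
q=\frac{n^2+\chi}2\sin^2\alpha+\frac\theta2\sin2\alpha .
\]
Since $d\theta/d\alpha=-n^2-\theta^2$,
\[
\frac2{\sin2\alpha}\,\frac{dq}{d\alpha}=\chi+2\theta\cot2\alpha-\theta^2=\begin{cases}\theta\,(2\cot2\alpha-\theta)&\text{for even $n$},\\(\theta+\tan\alpha)(\cot\alpha-\theta)&\text{for odd $n$}.\end{cases}
\]
In both cases the second factor is positive, because $t\cot t$ decreases on $(0,\pi)$.

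For even $n$ the maximum is therefore at $\theta=0$. There $\alpha=\pi/(2n)$ and $\wtb=3$, and the value is the stated one, which is less than $\pi^2/8$.

For odd $n$ the factor $\theta+\tan\alpha$ has derivative $\sec^2\alpha-n^2-\theta^2<0$. It is positive at $\pi/(2n)$ and equals $(1-n)\tan\alpha<0$ at the right endpoint. Hence the maximum is at $\alpha_n$, and substituting $\theta=-\tan\alpha_n$ gives its value. In both cases the limit $\pi^2/8$ is now clear.

It remains to bound the value for odd $n\ge5$. Put $\delta=n\alpha_n-\pi/2$. Since $\alpha_n<\pi/8$, we have $n\delta\le n\tan\delta=\tan\alpha_n\le1.06\,\alpha_n$, and so $\alpha_n(n-1.06/n)\le\pi/2$. Thus
\[
\frac1{\sin^2\alpha_n}\ge\frac1{\alpha_n^2}+\frac13\ge\frac4{\pi^2}(n^2-2.12)+\frac13>\frac4{\pi^2}(n^2-1.3).
\]
The maximum is therefore less than $\frac{\pi^2}8\cdot\frac{n^2-1}{n^2-1.3}\le\frac{\pi^2}8\cdot\frac{24}{23.7}<\frac54$.
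\end{proof}

The bound $5/4$ does not extend to all $\wtb<1$. At $\wtb=\frac{n-3}{n-1}$ the kernel of $\wtT_n$ is spanned by $\xi$. As $\wtb$ approaches this value, $q(\wtT_n)$ tends to $\|\xi\|_1\|\xi\|_\infty/\|\xi\|_2^2$, which equals $\frac{3(n-1)}{2n}$ for odd $n$.

\section{The near Toeplitz case $b>2$}\label{sec:bbig}

We state the result for all $b\ge2$ and then prove it in two subcases.

\begin{theorem}[Upper Bound]\label{thm:near}
Let $n\ge4$ and $b\ge2$, and let $\wtT_n$ be positive definite. Then
\[
q(\wtT_n)<\begin{cases}5/4&\text{for }\wtb\ge b-1,\\4/3&\text{for }1\le\wtb<b-1,\\2&\text{for }\wtb<1 .\end{cases}
\]
The constants $4/3$ and $2$ are the best possible that are independent of $n$, $b$ and $\wtb$. In particular, the supremum of $q(\wtT_n)$ over all $n\ge4$ and all $\wtT_n\in\mathcal D_n$ is $4/3$. It is approached for $b=5/2$, $\wtb=1$ as $n\to\infty$.
\end{theorem}

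By Theorem~\ref{thm:b2} we may assume that $v=b-2$ is positive.

\subsection{The subcase $\wtb\ge b-1$}

If $\wtb=b-1$, then $\one$ is an eigenvector and $q=1$. Otherwise $B=\wtT_n-vI$ is one of the matrices of Theorem~\ref{thm:b2}, and the next lemma gives the bound $5/4$. The product formula in its proof is the matrix form of a classical fact about passage times of birth-and-death chains \cite{Keilson}.

\begin{lemma}
For every $s>0$ we have $q(B+sI)\le q(B)$.
\end{lemma}

\begin{proof}
The vector $B\one$ is a positive multiple of $e_1+e_n$. Hence
\[
w(s)=\one-s(B+sI)^{-1}\one=(B+sI)^{-1}B\one
\]
is nonnegative and invariant under reversal of the indices. It satisfies $w_{j-1}+w_{j+1}=(2+s)w_j$ for $1<j<n$, so it is convex, and its smallest entry has index $m=\lceil n/2\rceil$. Thus $\|(B+sI)^{-1}\|_\infty=(1-w_m(s))/s$.

Identify a reversal-invariant vector with its first $m$ entries. On such vectors $B$ acts as an $m\times m$ tridiagonal matrix $B'$. Its eigenvalues $\mu_1\le\dots\le\mu_m$ are eigenvalues of $B$, and $\mu_1=\lambda_{\min}(B)$ because the positive eigenvector is reversal-invariant. By Cramer's rule, $w_m(s)\det(B'+sI)$ does not depend on $s$. Since $w_m(0)=1$, we get $w_m(s)=\prod_k\mu_k/(\mu_k+s)$. Therefore
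\[
q(B+sI)=1+\frac{\mu_1}s\Bigl(1-\prod_{k\ge2}\frac{\mu_k}{\mu_k+s}\Bigr)\le1+\sum_{k\ge2}\frac{\mu_1}{\mu_k+s}\le1+\sum_{k\ge2}\frac{\mu_1}{\mu_k}.
\]
Letting $s\to0$ in the first equality shows that the last expression is $q(B)$.
\end{proof}

\subsection{The subcase $\wtb<b-1$}

Put $\varepsilon=b-1-\wtb>0$, and let $N$ be the near Toeplitz matrix with parameters $(2,1)$. Then
\[
\wtT_n=N+vI-\varepsilon(e_1e_1^T+e_ne_n^T).
\]
For $s=4\sinh^2\omega$ with $\omega>0$, define
\[
\psi_j(s)=\frac{\cosh2\omega\xi_j}{\cosh((n-1)\omega)},\qquad\nu(s)=\frac s2+\sinh2\omega\,\tanh((n-1)\omega).
\]
We have $0<\psi_j\le\psi_1=\psi_n=1$, and substitution gives $(N+sI)\psi(s)=\nu(s)(e_1+e_n)$.

The function $\nu$ increases from $0$ to $\infty$, so there is a unique $s_0>0$ with $\nu(s_0)=\varepsilon$. Then $\wtT_n\psi(s_0)=(v-s_0)\psi(s_0)$. Hence the smallest eigenvalue is $v-s_0$, and positive definiteness means $s_0<v$. In that case
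\[
\wtT_n^{-1}\one=\frac1v\Bigl(\one+\frac\varepsilon{\nu(v)-\varepsilon}\,\psi(v)\Bigr),
\]
because $\wtT_n\one=v\one-\varepsilon(e_1+e_n)$ and $\wtT_n\psi(v)=(\nu(v)-\varepsilon)(e_1+e_n)$. The largest entry is the first one, so
\begin{equation}\label{eq:qt}
q(\wtT_n)=\frac{1-s_0/v}{1-t},\qquad t=\frac\varepsilon{\nu(v)}\in(0,1).
\end{equation}

\paragraph{Upper bounds.}
The function
\[
\frac{\nu(s)^2}s-\nu(s)=1-\frac{\cosh^2\omega}{\cosh^2((n-1)\omega)}
\]
is strictly increasing. Comparing its values at $s_0$ and $v$ and multiplying by $v/\nu(v)^2$, we obtain
\begin{equation}\label{eq:key}
\frac{t^2v}{s_0}<1-(1-t)\frac v{\nu(v)} .
\end{equation}
In particular $s_0/v>t^2$, and \eqref{eq:qt} gives $q<1+t<2$.

If $\wtb\ge1$, then $v\ge\varepsilon$, so $v/\nu(v)\ge t$. Now \eqref{eq:key} gives $s_0/v>t^2/(1-t+t^2)$, and
\[
q(\wtT_n)<\frac1{1-t+t^2}\le\frac43 .
\]

\paragraph{Sharpness.}
As $n\to\infty$, the function $\nu(s)$ tends to $e^{2\omega}-1$, whose inverse function is $\nu\mapsto\nu^2/(1+\nu)$. Fix $0<\varepsilon<\rho$ and let $v=\rho^2/(1+\rho)$. Then $t\to\varepsilon/\rho$ and $s_0\to\varepsilon^2/(1+\varepsilon)<v$. So $\wtT_n$ is positive definite for large $n$, and by \eqref{eq:qt}
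\[
\lim_{n\to\infty}q(\wtT_n)=1+\frac\varepsilon{\rho(1+\varepsilon)} .
\]
The choice $\rho=1$, $\varepsilon=\frac12$ corresponds to $b=\frac52$, $\wtb=1$ and gives $4/3$. If $\rho\to0$ and $\varepsilon/\rho\to1$, the limit tends to $2$; by the bounds already proved, these matrices eventually have $\wtb<1$. This completes the proof of Theorem~\ref{thm:near}.\qed

\section{Numerical examples}\label{sec:num}

The experiment quoted in the introduction has $f(u)=32u(1-u)$, $n=50$ and $b=\wtb=2$, on an interval of length $0.5$. Here $\|\wtT_n^{-1}\|_\infty=325$ and $\lambda=4\sin^2(\pi/102)$, so $q\approx1.2328$. With $h=0.5/n$ and $L_c=32$, the bound $325.125$ of \cite{KEA2} gives the expected rate $1.0404$, while $h^2L_c/\lambda\approx0.8436$ agrees with the reported numerical rate. By Theorem~\ref{thm:b2}, no corner $\wtb>1$ raises $q$ above $1.234$ for this $n$.

Table~\ref{tab} evaluates our formulas for several orders.

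\begin{table}[ht]
\centering
\caption{Largest values of $q$, rounded to three decimals, and the bound \eqref{eq:old}.}\label{tab}
\begin{tabular}{cccc}
\toprule
$n$&$\wtT_n$ with $b=2$, $\wtb>1$&all of $\mathcal D_n$&$1+\frac12\ln n$\\
\midrule
$4$&1.172&1.344&1.693\\
$10$&1.224&1.573&2.151\\
$50$&1.233&1.976&2.956\\
$10^6$&1.234&4.452&7.908\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On $\mathcal D_n$, the largest factor by which the infinity norm of the inverse can overstate the worst rate of \eqref{eq:iter} is exactly $C_n$, and essentially one matrix attains it. For near Toeplitz matrices in this class the factor stays below $4/3$, and below $5/4$ when $b=2$. We have not determined the best additive constant in Theorem~\ref{thm:K}, or the supremum of $q$ over indefinite near Toeplitz matrices.

\end{document}
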